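# Confidence as a Constraint: How Many Imperfect Demonstrations Must Be Scored?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2019) proposed to learn from a mixture of optimal and non-optimal demonstrations, a small part of which carries confidence scores. We determine how small that part can be when nothing is assumed about the non-optimal demonstrators or the confidence function. We assume that there are $A$ actions and that the optimal policy lies in a known finite class of policies with full support.

If only logged state–action pairs are scored, unscored data cannot improve the worst-case rate. This changes when the learner may *audit* a demonstration, that is, ask for the confidence of its state and of every action at that state. With exact scores, order $\sqrt n$ selected audits among $n$ demonstrations give the optimal $n^{-1/2}$ error in occupancy measure. Randomly placed audits must number order $n^{1-1/(2(A-1))}$, and this many suffice. Unbiased relative noise of size $\sigma\le 1/4$ in the score ratios adds order $\sigma n$ audits. These orders are minimax optimal when $A$, the discount factor and the class prior (at most $1/2$) are fixed.

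## 1 Introduction

Demonstrations collected from many people are cheap, but only some of them come from the policy that we want to imitate. Wu et al. (2019) modeled such data as a mixture in which an $\alpha$ fraction is optimal. A labeler reports, for a few demonstrations, the probability that they are optimal. In their experiments, adding the unscored demonstrations improves the learned policy considerably.

Their theory bounds the estimation error of a classifier and of a discriminator. Both bounds contain a term of order $n_c^{-1/2}$, where $n_c$ is the number of scores, however much unscored data is available. It therefore leaves the motivating question open: *can a vanishing fraction of scored demonstrations do the work of a fully scored dataset?*

One can obtain a positive answer by assuming that the confidence function is easy to learn. But confidence depends on the behavior of every non-optimal demonstrator, so this is an assumption about all of their mistakes. We make no such assumption, and a score at one state need not predict the score at any other.

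The answer is still positive, provided that the labeler also scores the actions that were not taken and the state alone. We call such a request an audit. The table gives the minimax number of scored demonstrations for error $\epsilon$. Here $\Pi$ is a finite class of full-support policies containing the optimal one, and $\sigma$ bounds the unbiased relative noise in an audit. The number of actions $A$, the discount factor and $\alpha\le1/2$ are fixed. In each row, $\Theta(\epsilon^{-2}\log|\Pi|)$ demonstrations in total are necessary and sufficient.

| What is scored | Number of scored demonstrations |
|---|---|
| Logged pairs only, exact scores | $\Theta(\epsilon^{-2}\log\lvert\Pi\rvert)$ |
| Audits of a random subset | $\Theta\big((\epsilon^{1/(A-1)}+\sigma)\,\epsilon^{-2}\log\lvert\Pi\rvert\big)$ |
| Audits selected by the learner | $\Theta\big((\epsilon+\sigma)\,\epsilon^{-2}\log\lvert\Pi\rvert\big)$ |

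The main idea is to use confidence as a constraint on the policy. An audit yields a linear equation that the optimal policy satisfies. Among the policies satisfying these equations, the optimal one has the largest likelihood on the *unweighted imperfect data*. The audits therefore only need to catch violated equations, while the unscored data does the estimation.

Our algorithms need no interaction with the environment, and their bounds do not depend on the number of states. They enumerate pairs of policies, so the results are statistical and not computational. The lower bounds hold even if the environment is known.

## 2 Related work

We review imitation from imperfect data and estimation with a small labeled sample.

### 2.1 Learning from non-optimal demonstrations

The methods of Wu et al. (2019) combine confidence weights with adversarial imitation (Ho and Ermon, 2016), following work on positive-confidence classification (Ishida et al., 2018). Later methods learn weights from rankings (Zhang et al., 2021) or from a separate expert dataset (Li et al., 2023). We never estimate the weight of an unscored demonstration.

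For clean data, Rajaraman et al. (2020) give minimax rates in tabular problems. Foster et al. (2024) analyze general policy classes, where stochastic experts lead to an inverse-square-root rate. Sriraman et al. (2026) and Lee et al. (2026) study learners that query a noisy expert for actions. Our labeler supplies only confidence scores.

### 2.2 Semi-supervised estimation and soft labels

The closest rate improvement that we know is due to Zhao and Zhu (2024). On finite domains, they show that observing a teacher's action probabilities improves $n^{-1/2}$ to $n^{-1}$. An audit is weaker than this: it gives one equation, and that equation is vacuous when the scores are constant.

Semi-verified learning combines untrusted data with a few trusted samples (Charikar et al., 2017; Meister and Valiant, 2018). Prediction-powered and active inference correct a statistic of a large sample using a labeled subsample (Angelopoulos et al., 2023; Zrnic and Candès, 2024), and gain when labels are predictable. Our scores need not be predictable.

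We use several established tools:

- inverse-probability corrections (Robins et al., 1994);
- estimation by pairwise tests with bounded statistics (Birgé, 1983; Baraud et al., 2017);
- the minimax argument for meeting many online constraints (Blackwell, 1956; Lee et al., 2022).

Proposition 4.1 is an instance of the optimality condition for a reverse information projection (Li, 1999). The observation here is that confidence scores make this condition checkable state by state.

## 3 Background

This section fixes the loss and a benchmark.

### 3.1 Occupancy measures

Consider a Markov decision process (MDP) with a finite but arbitrarily large state space, an action set $\mathcal A$ of size $A\ge2$, and discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. The normalized occupancy measure of a policy $\pi$ is
$$p_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}_\pi(s_t=s,\ a_t=a).$$
Let $p_{\rm opt}$ be the occupancy measure of the target policy $\pi_{\rm opt}$. The loss of $\hat\pi$ is the total variation distance
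$$\operatorname{err}(\hat\pi)=\mathrm{TV}(p_{\rm opt},p_{\hat\pi}).$$
It equals the largest gap in normalized return over all rewards with values in $[0,1]$.

### 3.2 Imperfect demonstrations with confidence

As in Wu et al. (2019), the demonstrations $(s_i,a_i)$, $i\le n$, are independent draws from
$$p=\alpha p_{\rm opt}+(1-\alpha)p_{\rm non},$$
where $\alpha>0$ and $p_{\rm non}$ is any mixture of occupancy measures. The confidence of a pair is $r(s,a)=\alpha p_{\rm opt}(s,a)/p(s,a)$.

Suppose that every pair is scored and that $\pi_{\rm opt}$ lies in a finite class $\Pi$. Keeping each pair with probability $r(s,a)$ leaves about $\alpha n$ samples from $p_{\rm opt}$. The usual Hellinger bound for maximum likelihood (Zhang, 2006) and Lemma A.1 then give error $O(\sqrt{H\log|\Pi|/(\alpha n)})$. We aim to reach this benchmark while scoring few demonstrations.

## 4 Imitation learning with audits and unscored data

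We present one estimator and two rules for placing audits. Proofs are in the Appendix.

### 4.1 Problem setting

**Assumption.** The learner knows a finite class $\Pi\ni\pi_{\rm opt}$ of stationary policies, with $\pi(a|s)>0$ for all $\pi\in\Pi$, $s$ and $a$.

These probabilities may be arbitrarily small. Let $\mu(a|s)=p(s,a)/p(s)$ be the pooled policy. Let $r(s)=\alpha p_{\rm opt}(s)/p(s)$ be the confidence of a demonstration whose action is hidden. At each state with $p(s)>0$, Bayes' rule gives
$$g(s,a):=\frac{r(s)}{r(s,a)}=\frac{\mu(a|s)}{\pi_{\rm opt}(a|s)},\qquad g(s,a)\ge r(s).\tag{1}$$
Thus $A+1$ scores determine the vector $g(s,\cdot)$.

A *reading* at $s$ is a random vector $\tilde g$, with law depending only on $s$, such that for every $a$,
$$\left|\frac{\tilde g(a)}{g(s,a)}-1\right|\le\sigma,\qquad\left|\frac{\mathbb E\tilde g(a)}{g(s,a)}-1\right|\le\zeta .$$
We call $\sigma$ the noise level and $\zeta$ the bias. An *audit* returns two fresh independent readings $\tilde g_1,\tilde g_2$. Exact scores correspond to $\sigma=\zeta=0$.

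We omit the state when it is fixed. For a nonnegative vector $\nu$ on $\mathcal A$, write $\nu[\phi]=\sum_a\nu(a)\phi(a)$. Products of vectors are pointwise. In the upper bounds, $\delta\in(0,1)$ is the failure probability, $d=\log(2|\Pi|/\delta)$, and $C$ denotes absolute constants.

### 4.2 Confidence as a constraint

**Proposition 4.1.** *At every state with $p(s)>0$, $\pi_{\rm opt}[g]=1$. Moreover, $\pi_{\rm opt}$ uniquely maximizes $\mu[\log\pi]$ among action distributions $\pi$ with $\pi[g]=1$.*

Indeed, $\pi_{\rm opt}g=\mu$ by (1). If $\pi[g]=1$, then $\pi g$ is a distribution, and $\mu[\log\pi_{\rm opt}]-\mu[\log\pi]=\mathrm{KL}(\mu\,\|\,\pi g)$.

A finite-sample method faces two further difficulties. A wrong policy may violate the equation at a few unaudited states and gain much likelihood there. Also, noise hides small violations. We handle both through pairwise comparisons.

For an ordered pair $(\pi,\pi')$ and an accuracy parameter $\epsilon\in(0,1/2]$, define at each state
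$$m=\frac{\pi+\pi'}2,\qquad\ell=\frac{\pi-\pi'}{\pi+\pi'},\qquad\psi=\min\{\ell^2,\epsilon|\ell|\}.$$
Then $\pi=m(1+\ell)$, $\pi'=m(1-\ell)$ and $m[\ell]=0$.

Fix a base audit rate $\beta\in(0,1]$ with $\beta\ge4\sigma$. A demonstration with action $a$ is audited with probability $q(a)\in[\beta,1]$, and $I$ is the indicator of an audit. Given a test function $f$ on $\mathcal A$, the evidence for $\pi$ against $\pi'$ is
$$U(\pi,\pi')=f(a)+\frac I{q(a)}\left(-\tilde\nu_1[f]+\frac{\tilde\nu_1[\ell]\,(1-\tilde\nu_2[1])}\beta\right),\qquad\tilde\nu_j=m\tilde g_j .\tag{2}$$
The first term needs no score. The second removes its bias. The third turns small violations of the equation into evidence, which pays for the variance of the second.

> **Algorithm 1: Imitation with audits**
>
> 1. For $i=1,\dots,n$:
>    - Choose $q_i\in[\beta,1]^{\mathcal A}$ and a test function for each ordered pair, using $s_i$ and the past but not $a_i$. Reversing a pair must negate its test function.
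>    - Audit $s_i$ with probability $q_i(a_i)$. After an audit, discard every $\pi$ with $|\pi[\tilde g_1]-1|>\beta/4$.
>    - Compute $U_i(\pi,\pi')$ by (2).
> 2. Return $\hat\pi\in\arg\max_\pi\min_{\pi'}\sum_iU_i(\pi,\pi')$, where both policies range over those not discarded.

**Definition 4.2.** A test function $f$ is *$K$-admissible*, for $K\ge1$, if the following hold.

(a) $|f|\le q$, and $f=\lambda\ell$ for some function $\lambda:\mathcal A\to[\beta/K,1]$.

(b) Every $\nu\ge0$ with $\nu[1]\le3/2$ and $|\nu[\ell]|\le\beta/2$ satisfies
$$|\nu[f]|\le3\beta/2,\qquad\nu[f]^2\le K\big(\nu[\ell]^2+\beta\,\nu[f\ell]\big).$$

By (a), the influence of an unscored demonstration never exceeds its chance of being audited. By (b), a large bias correction always comes with evidence for the true policy.

**Lemma 4.3.** *Consider the pair $(\pi_{\rm opt},\pi')$ in one round, and condition on the past, $s$, $q$ and $f$. Let $f$ be $K$-admissible, let $\eta=1/(56K)$, and put*
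$$G=\mu[f\ell]+r(s)\,m[\min\{f\ell,\beta\}]\ \ge0 .$$
*Then*
$$\mathbb E\left[\mathbf 1\{\pi'\text{ is not discarded in this round}\}\,e^{-\eta U}\right]\le\exp\left(-\frac{\eta G}{12}+\frac{8\eta\zeta^2}\beta\right).$$

It remains to make $G$ large while keeping audits rare.

### 4.3 Selective auditing

Let $\beta=\max\{\epsilon,4\sigma\}$ and use
$$f=\lambda\ell,\qquad\lambda=\min\Big\{1,\ \min_a\frac{q(a)}{|\ell(a)|}\Big\},\tag{3}$$
where $q(a)/0=\infty$. This function is $1$-admissible.

If $\mu$ were known, we would take $q(a)=\min\{1,\beta/\mu(a)\}$, so that unusual actions are audited more often. We cannot learn $\mu$, but we need only finitely many consequences of this choice, and these can be enforced online.

Keep a weight $W_j$ for each ordered pair $j$ and one more weight $W_0$, all initially one. After each round, multiply them by
$$F_j(q,a)=1+\tfrac12\big(\psi_j(a)-f_j(a)\ell_j(a)\big),\qquad F_0(q,a)=1+\tfrac12\big(q(a)-\min\{1,A\beta\}\big).$$
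At the current state, draw $q$ from a distribution such that
$$\mathbb E_q\sum_jW_jF_j(q,a)\le\sum_jW_j\quad\text{for every }a,\tag{4}$$
where the sums include $j=0$. Appendix B shows that such a distribution exists.

#### 4.3.1 Theoretical analysis

**Theorem 4.4.** *In the setting of Section 4.1, let $\epsilon\in(0,1/2]$ and $\sigma\le1/4$. With probability at least $1-\delta$, selective auditing makes at most $6A\beta n+Cd$ audits and*
$$\operatorname{err}(\hat\pi)\le\frac\epsilon2+\frac{CH}{\alpha\epsilon}\left(\frac dn+\frac{\zeta^2}\beta\right).$$

For exact scores and $n\ge4Hd/\alpha$, take $\epsilon=\sqrt{Hd/(\alpha n)}$. The theorem gives
$$\operatorname{err}(\hat\pi)\le C\sqrt{\frac{Hd}{\alpha n}}\quad\text{with at most}\quad CA\sqrt{\frac{Hdn}\alpha}\ \text{ audits}.$$
This matches the benchmark of Section 3.2, which scores all $n$ demonstrations.

### 4.4 Random auditing

Now suppose that every demonstration must be audited with the same probability $q\equiv\beta$. One action with large $|\ell|$ then forces a small slope in (3). Clipping $\ell$ restores the slope but breaks the linear equation. We repair this by adding a second clipped function with a wider threshold, then a third, and so on. At most $A-1$ are needed.

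Let $\kappa=A-1$, $\beta=\max\{\epsilon^{1/\kappa},4\sigma\}$ and $\tau_k=\beta^{\kappa-k+1}$ for $1\le k\le\kappa$. Sort the values $|\ell(a)|$ as $u_0\le\dots\le u_\kappa$. Let $k_0$ be the largest $k\ge1$ with $u_k\le\tau_k$, or $k_0=1$ if there is none. Define
$$t_k=\max\{u_k,\tau_k\},\qquad f_k=\tau_k\operatorname{clip}_{[-1,1]}(\ell/t_k),\qquad f=\frac1\kappa\sum_{k=k_0}^\kappa f_k.\tag{5}$$

#### 4.4.1 Theoretical analysis

**Theorem 4.5.** *In the setting of Section 4.1, let $\epsilon\in(0,1/2]$ and $\sigma\le1/4$. With probability at least $1-\delta$, random auditing makes at most $2\beta n+Cd$ audits and*
$$\operatorname{err}(\hat\pi)\le\frac\epsilon2+\frac{CA^2H}{\alpha\epsilon}\left(\frac dn+\frac{\zeta^2}\beta\right).$$

The saving shrinks as $A$ grows. It is restored if the labeler can score partly hidden actions.

**Corollary 4.6.** *Suppose in addition that $\mathcal A=\{0,1\}^B$ and that the labeler can score a state together with any prefix of an action. Then Theorem 4.5 holds with $A$ replaced by $2$ and $H$ by $HB$. Each reading consists of ratios of three scores, and $\sigma,\zeta$ refer to these ratios.*

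### 4.5 Discussion

**Role of the state score:** Wu et al. (2019) score pairs only, so $r(s)$ is in general an additional request. If states record their history, then $r(s)$ equals the score of the preceding pair, or $\alpha$ at the start. In that case their labeler can answer an audit.

**Role of precision:** The gain does not rely on exact real numbers. Arbitrary relative errors of size $1/n$ give $\zeta^2/\beta\le1/(4n)$, so $O(\log n)$ significant bits per score suffice.

**Role of full support:** If non-optimal demonstrators use an action that $\pi_{\rm opt}$ never uses, the equation in Proposition 4.1 weakens to an inequality. Our theorems do not cover this case.

## 5 Lower bounds

We answer three questions. (1) *Can a better selection rule use fewer audits?* (2) *Is the exponent $1/(A-1)$ for random audits necessary?* (3) *Would scores of the logged pairs be enough?*

**Theorem 5.1.** *For every $A\ge2$ there is $c>0$ with the following property. Let $\gamma\in[0,1)$, $\alpha\le1/2$, $\sigma\le1/4$, $\epsilon\le c$, and let $d,n\ge1$ be integers. For each claim below, there are an MDP and a class $\Pi$ of $2^d$ full-support policies for which the claim holds.*

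*Consider a learner that knows the MDP and receives $n$ demonstrations. Suppose that it achieves $\operatorname{err}\le\epsilon$ with probability at least $3/4$ for every $\pi_{\rm opt}\in\Pi$, every $p_{\rm non}$ and every unbiased labeler with noise level at most $\sigma$.*

1. *If it makes at most $n_c$ audits, at adaptively chosen states, then $n_c\ge c\,d(\epsilon+\sigma)/\epsilon^2$.*
2. *If it audits at most $n_c$ demonstrations, whose indices are chosen independently of the data, then $n_c\ge c\,d(\epsilon^{1/(A-1)}+\sigma)/\epsilon^2$.*
3. *If it makes no audits but obtains the exact values $r(s_i,a_i)$ and $r(s_i)$ for at most $n_c$ adaptively chosen demonstrations, then $n_c\ge c\,d/\epsilon^2$.*
4. *However many audits it makes, $n\ge c\,d/\epsilon^2$.*

Claims 1, 2 and 4 match Theorems 4.4 and 4.5 for unbiased labelers, up to factors depending only on $A$, $H$ and $\alpha$. With exact scores, selection therefore changes the exponent if and only if $A\ge3$.

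Claim 3 applies to the protocol of Wu et al. (2019), and so to both of their methods. The hard MDPs have state spaces that grow with $n$. The claim is consistent with gains from unscored data when the state space is small or the confidence function is simple.

## 6 Conclusion

For finite realizable classes of full-support policies, exact audits of a vanishing fraction of imperfect demonstrations recover the rate of a fully scored dataset. No model of the non-optimal demonstrators is needed. We determined the optimal dependence on accuracy, class size and unbiased noise, for both selected and random audits. The optimal dependence on $A$, $H$ and $\alpha$ remains open, as does an efficient implementation for large policy classes.

## Appendix A: Proofs for Algorithm 1

### A.1 From action distributions to occupancy measures

For the pair $(\pi_{\rm opt},\pi')$, put $\mathcal E(\pi')=\mathbb E_{s\sim p_{\rm opt}}\,m[\psi]$.

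**Lemma A.1.** $\operatorname{err}(\pi')\le\epsilon/2+16H\,\mathcal E(\pi')/\epsilon$.

*Proof.* Let $T$ be an independent time with $\Pr(T=t)=(1-\gamma)\gamma^t$. Under any policy, $(s_T,a_T)$ has that policy's occupancy measure as its law. Take expectations under $\pi_{\rm opt}$, and let
$$L_t=\prod_{j\le t}\frac{\pi'(a_j|s_j)}{\pi_{\rm opt}(a_j|s_j)},\qquad L_{-1}=1.$$
This is a martingale. Let $\bar L$ be $L$ stopped when it first exceeds $2$. By data processing,
$$\operatorname{err}(\pi')\le\mathbb E(1-L_T)_+\le\mathbb E|\bar L_T-1|.$$

Let $\Phi(x)=x^2/(2\epsilon)$ for $|x|\le\epsilon$, and $\Phi(x)=|x|-\epsilon/2$ otherwise. Then $|x|\le\Phi(x)+\epsilon/2$, and
$$\Phi(x+u)\le\Phi(x)+\Phi'(x)u+\min\{u^2/(2\epsilon),\,2|u|\}.$$
Apply this to the increments of $\bar L-1$. The linear term has mean zero. An action has probability $m(1+\ell)$ and produces an increment with $|u|\le4|\ell|/(1+\ell)$. Its contribution to the expected remainder is at most $16m\ell^2/\epsilon$ if $|\ell|\le\epsilon$, and at most $8m|\ell|$ otherwise.

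Each step therefore adds at most $16m[\psi]/\epsilon$ in conditional expectation. To finish, use $\mathbb E\sum_{t\le T}\phi(s_t)=H\,\mathbb E_{p_{\rm opt}}\phi$. ∎

### A.2 Proof of Lemma 4.3

Let $\nu=mg$ and $b=\nu[\ell]$. By (1),
$$\mu=\nu(1+\ell),\qquad\nu[1]=1-b,\qquad\pi'[g]=1-2b .$$

**Case 1: $|b|>\beta/2$.** Here $\pi'[g]\notin[1-\beta,1+\beta]$. A reading changes this number by a factor in $[1-\beta/4,1+\beta/4]$. The result is below $1-3\beta/4$ or above $1+\beta/2$, so any audit discards $\pi'$. Since $|f|\le q$, the expectation in the lemma is at most
$$\mu[(1-q)e^{\eta q}]\le\mu[(1-q)(1+q/2)]\le1-\mu[q]/2 .$$
Also $G\le\mu[q]+\beta\le2\mu[q]$. The expectation is therefore at most $e^{-G/4}$, which suffices.

**Case 2: $|b|\le\beta/2$.** Now $\nu[1]\le3/2$, so Definition 4.2(b) applies. Put
$$V=\nu[f\ell]+b^2/\beta .$$
Definition 4.2(a) gives $f^2\le f\ell$ and $\beta\ell^2\le Kf\ell$.

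*Range.* For every $\phi$ we have $|\tilde\nu_j[\phi]-\nu[\phi]|\le(\beta/4)\,\nu[|\phi|]$. Hence
$$|\tilde\nu_1[\ell]|\le\beta,\qquad|1-\tilde\nu_2[1]|\le\beta,\qquad|\tilde\nu_1[f]|\le2\beta,$$
and $|U|\le4$.

*Mean.* Let $\bar\nu=\mathbb E\tilde\nu_1$. By independence of the readings,
$$\mathbb EU=\mu[f]-\bar\nu[f]+\bar\nu[\ell]\,(1-\bar\nu[1])/\beta .$$
We have $\mu[f]=\nu[f]+\nu[f\ell]$, and
$$|\bar\nu[f]-\nu[f]|\le\zeta\,\nu[|f|]\le\tfrac12\nu[f\ell]+\tfrac34\zeta^2 .$$
Both $\bar\nu[\ell]$ and $1-\bar\nu[1]$ are within $3\zeta/2$ of $b$. Their product is at least $b^2-3\zeta|b|-\tfrac94\zeta^2\ge\tfrac12b^2-\tfrac{27}4\zeta^2$. Therefore
$$\mathbb EU\ge V/2-8\zeta^2/\beta .$$

*Second moment.* By Cauchy–Schwarz, $\tilde\nu_1[\phi]^2\le2\nu[\phi]^2+\beta^2\nu[\phi^2]/5$. Also $\mathbb E[I/q(a)^2]\le1/\beta$ and $\mu\le2\nu$. Thus
$$\begin{aligned}
\tfrac13\mathbb EU^2&\le\mu[f^2]+\frac{\mathbb E\,\tilde\nu_1[f]^2+\mathbb E\,\tilde\nu_1[\ell]^2}\beta\\
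&\le2\nu[f\ell]+2KV+\tfrac15\nu[f\ell]+\frac{2b^2}\beta+\tfrac K5\nu[f\ell].
\end{aligned}$$
It follows that $\mathbb EU^2\le14KV$.

Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
$$\mathbb Ee^{-\eta U}\le\exp\big(-\eta V/4+8\eta\zeta^2/\beta\big).$$
Finally, $\mu\le2\nu$ and $r(s)m\le\nu$ give $G\le3V$. ∎

### A.3 Consequence for the returned policy

Let $G_i(\pi')$ be the value of $G$ in round $i$, and suppose that all test functions are $K$-admissible. By Lemma 4.3,
$$\mathbf 1\{\pi'\text{ survives }t\text{ rounds}\}\exp\Big(\eta\sum_{i\le t}\big(G_i(\pi')/12-8\zeta^2/\beta-U_i(\pi_{\rm opt},\pi')\big)\Big)$$
is a nonnegative supermartingale starting at one. Apply Markov's inequality and a union bound. With probability at least $1-\delta/2$, every surviving $\pi'$ satisfies
$$\sum_iU_i(\pi_{\rm opt},\pi')\ge\frac1{12}\sum_iG_i(\pi')-D,\qquad D=56Kd+8n\zeta^2/\beta .$$

The policy $\pi_{\rm opt}$ is never discarded, because $|\pi_{\rm opt}[\tilde g_1]-1|\le\sigma\le\beta/4$. So the max–min value in Algorithm 1 is at least $-D$. Since $U_i$ is antisymmetric, $\sum_iU_i(\pi_{\rm opt},\hat\pi)\le D$. We conclude that
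$$\sum_iG_i(\hat\pi)\le24D.\tag{6}$$

We also use a standard concentration bound. Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. Each of the inequalities
$$\sum_iX_i\le2\sum_i\bar X_i+x,\qquad\sum_i\bar X_i\le2\sum_iX_i+2x\tag{7}$$
fails with probability at most $e^{-x}$. This follows because the conditional means of $e^{X_i}$ and $e^{-X_i}$ are at most $e^{2\bar X_i}$ and $e^{-\bar X_i/2}$. Below we take $x=Cd$, so that all applications hold simultaneously for all $\pi'\in\Pi$ with probability at least $1-\delta/4$.

## Appendix B: Proof for selective auditing (Theorem 4.4)

**Existence of the distribution in (4).** Let $\mu'$ be any action distribution, and take $q(a)=\min\{1,\beta/\mu'(a)\}$. Then $\mu'[q]\le\min\{1,A\beta\}$, so $\mu'[F_0]\le1$.

Fix a pair $j$. If $\lambda=1$ in (3), then $f\ell=\ell^2\ge\psi$. If $\lambda<1$, a minimizing action $a$ has $q(a)<1$, so
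$$\lambda=\frac\beta{\mu'(a)|\ell(a)|}\ge\frac\beta{\mu'[|\ell|]}.$$
By Jensen's inequality and $\beta\ge\epsilon$,
$$\mu'[f\ell]=\lambda\,\mu'[\ell^2]\ge\beta\,\mu'[|\ell|]\ge\mu'[\psi].$$
Thus one $q$ gives $\mu'[F_j]\le1$ for all $j$. The payoff $\sum_jW_jF_j(q,a)$ is continuous in $q$ on a compact set, and $\mathcal A$ is finite. The minimax theorem now gives (4).

**Bounds from the weights.** By (4), the total weight is a supermartingale. With probability at least $1-\delta/4$, every final weight is at most $4(|\Pi|^2+1)/\delta$.

For $u,v\in[0,1]$, the inequality $\log(1+x)\ge x-x^2$ on $[-1/2,1/2]$ gives $\log(1+(u-v)/2)\ge(u-3v)/4$. Hence, for every pair,
$$\sum_i\psi(s_i,a_i)\le3\sum_i(f_i\ell)(s_i,a_i)+Cd,\qquad\sum_iq_i(a_i)\le3A\beta n+Cd,\tag{8}$$
where $f_i$ is the test function of round $i$. The second inequality and (7) bound the number of audits.

**Error.** Consider $(\pi_{\rm opt},\pi')$. Where $|\ell|\le1/2$, we have $m\le2\pi_{\rm opt}$. Elsewhere, $\psi\le2\beta\ell^2$. Since $r(s)\pi_{\rm opt}\le\mu$,
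$$r(s)\,m[\psi]\le2\mu[\psi]+2Y(s),\qquad Y(s):=\beta\,r(s)\,m[\ell^2].$$
The left side has mean $\alpha\mathcal E(\pi')$ under $p$. Applying (7), then (8), then (7) again gives
$$\begin{aligned}
\alpha n\,\mathcal E(\pi')&\le4\sum_i\big(\psi(s_i,a_i)+Y(s_i)\big)+Cd\\
&\le24\sum_i\big(\mu(\cdot|s_i)[f_i\ell]+Y(s_i)\big)+Cd .
\end{aligned}$$
The last step uses that $q_i$ is drawn without looking at $a_i$.

Since $\min\{f\ell,\beta\}\ge\beta\ell^2$, the last sum is at most $\sum_iG_i(\pi')$. Take $\pi'=\hat\pi$, and apply (6) with $K=1$ and Lemma A.1. ∎

## Appendix C: Proofs for random auditing

### C.1 Proof of Theorem 4.5

**Admissibility.** We show that (5) is $K$-admissible with $K=\max\{3,\kappa\}$.

Write $f_k=\ell\,\tau_k/\max\{t_k,|\ell|\}$. The multiplier of $\ell$ lies in $(0,1]$, and for $k=\kappa$ it equals $\beta/t_\kappa\ge\beta$. Also $|f_k|\le\tau_k\le\beta$. This proves (a) and the first part of (b).

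For the second part, let $\nu$ be as in (b), and put
$$b=\nu[\ell],\qquad T_k=\nu\big[|\ell|\,\mathbf 1\{|\ell|>t_k\}\big].$$
Then $|\nu[f_k]|\le|b|+T_k$ and $|\nu[f_k]|\le3\tau_k/2$. Hence $\nu[f_k]^2\le|\nu[f_k]|\,|b|+\tfrac32\tau_kT_k$, which implies
$$\nu[f_k]^2\le b^2+3\tau_kT_k .$$

We have $T_\kappa=0$. For $k_0\le k<\kappa$, any action with $|\ell|>t_k$ has $|\ell|\ge u_{k+1}=t_{k+1}$, by the choice of $k_0$. On such an action, $f_{k+1}\ell=\tau_{k+1}|\ell|$. Since $\tau_k=\beta\tau_{k+1}$, we get $\tau_kT_k\le\beta\,\nu[f_{k+1}\ell]$. By Cauchy–Schwarz,
$$\nu[f]^2\le\frac1\kappa\sum_{k\ge k_0}\nu[f_k]^2\le b^2+3\beta\,\nu[f\ell].$$

**Size of the evidence.** Every $\tau_k$ is at least $\beta^\kappa\ge\epsilon$. If $u_{k_0}\le\tau_{k_0}$, then $f_{k_0}\ell=\min\{\ell^2,\tau_{k_0}|\ell|\}\ge\psi$.

Otherwise $k_0=1$ and $t_1=u_1$, so $f_1\ell=\tau_1|\ell|$ on all actions except possibly one. Because $m[\ell]=0$, one action contributes at most half of $m[|\ell|]$. Hence $m[f_1\ell]\ge m[\psi]/2$.

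In both cases, using $f\ell\le\beta$, we have $G\ge r(s)\,m[\psi]/(2\kappa)$. By (7) and (6),
$$\alpha n\,\mathcal E(\hat\pi)\le4\kappa\sum_iG_i(\hat\pi)+Cd\le CA^2\big(d+n\zeta^2/\beta\big).$$
Lemma A.1 bounds the error, and (7) bounds the number of audits. ∎

### C.2 Proof of Corollary 4.6

For each demonstration, draw $j$ uniformly from $\{1,\dots,B\}$. Treat $s$ and the first $j-1$ bits of $a$ as the state, and bit $j$ as the action. The new data is again an $\alpha$-mixture. The induced binary policies have full support, and (1) holds with three prefix scores.

The bound on $\mathcal E$ in C.1 used nothing else about the data. In Lemma A.1, reveal each action one bit at a time. The expected sum of the remainders is then at most $16HB\,\mathcal E/\epsilon$. ∎

## Appendix D: Proof of the lower bounds (Theorem 5.1)

Here constants may depend on $A$. Put $\theta=20\epsilon$, which we may take sufficiently small. Write $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\mathrm{TV}\le\sqrt{2\mathsf h^2}$.

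### D.1 Reduction to two hypotheses

The MDP has $d$ groups of $M$ states. The initial state and every next state are uniform, regardless of the action. Thus $r(s)=\alpha$ everywhere.

Each construction specifies two full-support action distributions $\pi_+,\pi_-$ with $\mathrm{TV}(\pi_+,\pi_-)\ge\theta$. For $v\in\{+,-\}^d$, the policy $\pi_v$ plays $\pi_{v_i}$ in group $i$. These policies form $\Pi$.

Draw $v$ uniformly and let $\pi_{\rm opt}=\pi_v$. At each state, independently draw a hidden *type*, whose law depends on the sign of the group. The type and the sign determine $\mu(\cdot|s)\ge\pi_v(\cdot|s)/2$. Since $\alpha\le1/2$, this pooled policy arises from the non-optimal policy $(\mu-\alpha\pi_v)/(1-\alpha)$.

Take $M=100n^2$. With probability at least $0.99$ the demonstrated states are distinct, and we condition on this event. In each construction, the learner sees free data, whose law does not depend on $v$, and at most $N$ *probes*. A probe concerns one group, and its conditional law depends on $v$ only through that group's sign.

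**Lemma D.1.** *Suppose that, given any past possible under both signs, the two laws of a probe satisfy $\mathsf h^2\le\chi$. Then a learner as in Theorem 5.1 needs $N>d/(1024\chi)$.*

*Proof.* We use Assouad's argument (see Tsybakov, 2009). Suppose that $N\le d/(1024\chi)$. Let $\hat v_i$ be the sign whose distribution is closer to $\hat\pi$ in average total variation over group $i$. By the triangle inequality, $\operatorname{err}(\hat\pi)$ is at least $\theta/2$ times the fraction of wrong signs.

Let $E_i$ be the event that group $i$ receives at most $8N/d$ probes. At least $7d/8$ of these events occur. Let $v'$ be $v$ with sign $i$ flipped, and stop the transcript just before a probe that would violate $E_i$. By induction on the remaining probes, the Hellinger affinity of the stopped transcripts under $v$ and $v'$ is at least $1-8N\chi/d\ge127/128$. Their total variation distance is thus at most $1/8$, and
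$$\Pr{}_v(\hat v_i\ne v_i)+\Pr{}_{v'}(\hat v_i\ne v_i')\ge\Pr{}_v(E_i)-1/8 .$$

Averaging over $i$ and $v$, the expected fraction of wrong signs is at least $3/8$. This fraction therefore exceeds $1/10$ with probability at least $11/36$. After removing the conditioning, $\operatorname{err}(\hat\pi)>\epsilon$ with probability greater than $1/4$. Some fixed instance then contradicts the learner's guarantee. ∎

### D.2 Claims 1, 3 and 4

Take actions $a\in\{-1,1\}$ and $\pi_\pm(a)=(1\pm\theta a)/2$. For $A>2$, split one action into equally likely copies. A type is a number $\xi\in[-1/4,1/4]$, with
$$\mu(a)=\frac{1+a\xi}2,\qquad g_\pm(a)=\frac{1+a\xi}{1\pm\theta a}\ge\frac12 .$$
If $\mathbb E\xi=0$ under both signs, the logged actions are free data.

Let $\varphi_w(x)=w^{-1}\cos^2(\pi x/(2w))$ on $[-w,w]$. We use one elementary fact. If the square root of a density is Lipschitz and its derivative has $L^2$ norm $J$, then shifting the density by $\Delta$ gives $\mathsf h^2\le J^2\Delta^2/2$. For $w\le1/4$, both $\varphi_w(\xi)$ and $\varphi_w(\xi)(1+a\xi)$ have $J=O(1/w)$.

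**Claim 4.** Let $\xi=\pm\theta$ always. Then $g\equiv1$, so exact audits reveal nothing. Treat each logged action as a probe, with $\chi\le\theta^2$.

**Claim 3.** Let $\xi\sim\varphi_{1/4}$ under both signs. Given the logged action $a$, its score is equivalent to
$$\log(1+a\xi)-\log(1\pm\theta a).$$
The first term has a conditional density that does not depend on the sign, with a Lipschitz, compactly supported square root. The second term shifts it by $O(\theta)$. Hence $\chi=O(\theta^2)$.

**Claim 1, when $\sigma<\theta$.** Use exact audits. Let $\xi=\pm\theta$ with probability $1-4\theta$, and $\xi=\pm(\theta-1/4)$ otherwise. Then $\mathbb E\xi=0$. Even given a logged action, the second type has probability at most $5\theta$. The first type gives $g\equiv1$ under both signs, and repeating an audit adds nothing. Hence $\chi\le5\theta$.

**Claim 1, when $\sigma\ge\theta$.** Let $\xi\sim\varphi_w$ with $w=\sqrt\sigma/2$. A reading adds independent noise with density $\varphi_{\sigma/2}$ to each coordinate of $g$. It is unbiased and has relative error at most $\sigma$.

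At the first audit of a state, also reveal $x=\xi\mp\theta$. With or without a logged action, the two laws of $x$ are shifts of each other by $2\theta$. This contributes $O(\theta^2/w^2)$ to $\mathsf h^2$.

Given $x$, we have $g_\pm(a)=1+ax/(1\pm\theta a)$ and $|x|\le2w$. The two vectors $g_\pm$ thus differ by $O(\theta w)$. Each reading contributes $O(\theta^2w^2/\sigma^2)$, so $\chi=O(\theta^2/\sigma)$.

In each case, Lemma D.1 gives the claim. ∎

### D.3 Claim 2

Claim 1 already gives the term in $\sigma$ and the case $A=2$. So let $\kappa=A-1\ge2$, use exact audits, and put $z=\theta^{1/\kappa}$. We may assume that $54\kappa z\le1$.

**The two policies.** Number the actions $0,\dots,\kappa$, and let $\delta_k$ be the point mass at $k$. Define
$$\ell(0)=-\theta,\qquad\ell(k)=\theta(-1/z)^{k-1}\quad(k\ge1),$$
$$\nu_0=\frac{\delta_0+\delta_1}2,\qquad\nu_k=\frac{\delta_k+z\delta_{k+1}}{1+z}\quad(1\le k<\kappa),\qquad\nu_\kappa=\delta_\kappa .$$
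Then $\theta\le|\ell|\le z$, and $\nu_k[\ell]=0$ for $k<\kappa$.

Let $\omega_k=z^{2k-1}$ for $1\le k<\kappa$, and let $\omega_0=1-\sum_{k\ge1}\omega_k\ge1/2$. Put
$$m=\sum_{k<\kappa}\omega_k\nu_k,\qquad\pi_\pm=m(1\pm\ell).$$
These are full-support distributions with $\mathrm{TV}(\pi_+,\pi_-)=m[|\ell|]\ge\theta$. For $k\ge1$ we have $m(k)\le2z^{2k-2}$, and hence
$$m(k)|\ell(k)|\le2\theta z^{k-1},\qquad m[\ell^2]=O(\theta^2).\tag{9}$$

**The types.** For types $k=0,\dots,\kappa$, the pooled policy is
$$\mu_{\pm,k}=\tfrac12\big(\pi_\pm+(1\pm\ell)\nu_k\big)\quad(k<\kappa),\qquad\mu_{\pm,\kappa}=\tfrac12(\pi_\pm+\delta_\kappa).$$
For $k<\kappa$, an audit returns $g=(m+\nu_k)/(2m)$, which does not depend on the sign.

**The type probabilities.** Let $\rho=54\kappa\theta z^{\kappa-1}\le\theta$. In the basis $\nu_0,\dots,\nu_\kappa$, expand
$$m\,\frac{\mp2\ell-\rho}{1\pm\ell}=\sum_{k=0}^\kappa e_k^\pm\nu_k .$$
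The left side is at most $6m|\ell|$ in absolute value. Solve this triangular system starting from action $0$. By (9),
$$|e_0^\pm|\le12\theta,\qquad|e_1^\pm|\le27\theta,\qquad|e_k^\pm|\le18\theta z^{k-1}+z|e_{k-1}^\pm|\quad(k\ge2).$$
Thus $|e_k^\pm|\le27k\theta z^{k-1}$ for $k\ge1$. Define
$$\Lambda_\pm(k)=\omega_k+e_k^\pm\quad(k<\kappa),\qquad\Lambda_\pm(\kappa)=\rho+(1\pm\ell(\kappa))\,e_\kappa^\pm .$$
The bounds above give $\Lambda_\pm(k)\in[\omega_k/2,\,3\omega_k/2]$ for $k<\kappa$, and $\Lambda_\pm(\kappa)\in[0,2\rho]$. By construction,
$$\sum_{k<\kappa}\Lambda_\pm(k)(1\pm\ell)\nu_k+\Lambda_\pm(\kappa)\delta_\kappa=\pi_\mp+\rho(\delta_\kappa-m).$$
Summing over actions shows that $\Lambda_\pm$ is a probability vector. The same identity gives
$$\sum_k\Lambda_\pm(k)\,\mu_{\pm,k}=m+\tfrac\rho2(\delta_\kappa-m),$$
which does not depend on the sign. So the unaudited demonstrations are free data.

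**Information in one audit.** The audited indices are independent of the data. We may therefore let a probe reveal the type, the logged action and $g$ of one audited demonstration.

For $k<\kappa$, we have $\mathsf h^2(\mu_{+,k},\mu_{-,k})\le(m+\nu_k)[\ell^2]/2$. Counting type $\kappa$ as fully revealing,
$$\chi\le C\sum_{k<\kappa}\frac{(e_k^+-e_k^-)^2}{\omega_k}+C\,m[\ell^2]+2\rho=O(\theta^2/z).$$
Since $\theta^2/z=\theta^{2-1/(A-1)}$, Lemma D.1 gives $n_c\ge c\,d\,\epsilon^{1/(A-1)}/\epsilon^2$. ∎
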